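# Relative Loss Bounds for Lookup Tables with Uncertain Transition Probabilities

Claude

*Autonomous unpublished manuscript*

***Abstract*— We compare the worst-case loss of a precomputed policy with the smallest worst-case loss of any lookup table for the same Markov decision process, when each estimated transition distribution has total variation error at most $k$. Dynamic programming with the estimates and the true discount factor $\alpha$ can be worse by an unbounded ratio. We show that replacing $\alpha$ with $\alpha(1-k)$ reduces the ratio to at most $25+96c$ on every stationary discounted problem, where $c=\alpha k/(1-\alpha)$. The ratio is bounded exactly when the planning discount factor lies strictly between $\alpha(1-2k)$ and $\alpha$. The max-min robust policy has ratio at most $17+64c$. The proof constructs, from each admissible model, a second one that reverses the gains of competing policies. Extensions to finite horizons and adaptive competitors are given, together with tight examples and a hardness result.**

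## I. INTRODUCTION

A policy computed from estimated transition probabilities usually earns less than one computed from the true probabilities. Mastin and Jaillet [1] bound this loss in terms of the horizon and a uniform total variation error $k$, and Lobel and Parr [2] give a tight form of the underlying value bound. These bounds describe the worst Markov decision process (MDP). On a particular MDP, far less loss may be unavoidable. We ask whether the ordinary dynamic program of [1] can be made to come within a fixed factor of the unavoidable loss on each problem separately.

Minimizing worst-case loss is known as the minimax regret problem. It is usually proposed as a remedy for the conservatism of max-min policies, which can be computed efficiently [3], [4]. Minimax regret is NP-hard already for uncertain rewards [5]. For uncertain transitions, the available methods work with an explicit list of candidate MDPs and use integer programming, surrogate recursions, or branch and bound [6], [7], [8]. We know of no published efficient method with a multiplicative guarantee for total variation errors.

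The closest guarantees concern linear objectives. Kasperski and Zieliński [9] show that optimizing at the midpoint of interval costs approximates minimax regret within a factor of two. Conde [10] extends this to symmetric uncertainty sets, and inapproximability results appear in [11]. We borrow their idea of reflecting a scenario. It does not apply directly, because values are nonlinear in the transition probabilities, a total variation ball in the simplex need not be symmetric, and a reflected model may never visit the states that matter.

Planning with a reduced discount factor is an established way to limit the effect of errors, supported by additive bounds [12], [13]. It is equivalent to mixing every transition distribution with a common one [14]. We also use the known view of transition uncertainty as a value-dependent perturbation of rewards [15].

This paper shows that the discount factor $\alpha(1-k)$ gives a policy within a factor $O(1+c)$ of the best lookup table, where $c$ is $k$ times the effective horizon. The same holds for the max-min policy, so its conservatism has a bounded price in this error model. The factor is independent of the numbers of states and actions. It is at most an absolute constant whenever the bounds of [1] are smaller than the range of total rewards, since then $c<2$. The results cover all stationary discounted problems, and nonstationary problems that satisfy a monotonicity condition.

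Section II defines the model and the planning rules. Section III derives the bounds, and Section IV gives examples showing their limits.

## II. MARKOV DECISION PROCESSES AND LOOKUP TABLES

Stage $t$ has a finite state set $\mathcal S_t$, with finitely many actions in each state. Action $x$ in state $s$ earns $R_t(s,x)$, and the process starts in a given state $S_0$. Either the horizon $T$ is finite, with $0<\alpha\le1$ and terminal reward $V_T$, or $T=\infty$, with $0<\alpha<1$ and uniformly bounded rewards. In the latter case, recursions refer to their unique bounded solutions, and backwards inductions are justified by contraction. A problem is *stationary* if $T=\infty$ and its states, actions, rewards, and estimates do not depend on $t$. Shifting or positively scaling rewards does not change ratios of losses, so we allow negative rewards.

A *kernel of mass $m$* at stage $t$ is a nonnegative matrix with rows indexed by pairs $(s,x)$, columns indexed by $\mathcal S_{t+1}$, and all row sums equal to $m$. Write $\operatorname{sp}f=\max f-\min f$. Such a kernel $K$ satisfies $\operatorname{sp}(Kf)\le m\operatorname{sp}f$.

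We are given estimated transition kernels $\hat P_t$ and a number $0<k\le1/2$. As in [1], a model $P=(P_t)$ is *admissible* if each of its rows is within total variation distance $k$ of the corresponding estimated row. Define

$$c_t=k\sum_{j=1}^{T-t}\alpha^j,\qquad c=c_0,\tag{1}$$

so that $c_t=\alpha(k+c_{t+1})$. For undiscounted problems $c=kT$. For $T=\infty$ we write $H=1/(1-\alpha)$, and $c=\alpha kH$.

A *Markov* policy is a lookup table, possibly randomized, indexed by stage and state. An *adaptive* policy can be started at any stage and state, and may use randomization and everything observed since it was started. Let $V_t^\pi$ and $V_t^*$ be the policy value and the optimal value under $P$. The loss and its two worst-case versions are

$$L_t(s;\pi,P)=V_t^*(s)-V_t^\pi(s),$$

$$\mathcal L(\pi)=\sup_P L_0(S_0;\pi,P),\qquad \bar{\mathcal L}(\pi)=\sup_{P,t,s}L_t(s;\pi,P),\tag{2}$$

where $P$ ranges over admissible models.

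For functions $g_u(s,x)$, let $\langle g\rangle^{\pi,P}_{t,s}$ be the expectation of $\sum_{u=t}^{T-1}\alpha^{u-t}g_u(S_u,x_u)$ when $\pi$ is started at $(t,s)$ in model $P$. For bounded $f_u$ with $f_T=V_T$, telescoping gives the performance difference identity (see [16])

$$V_t^\pi(s)-f_t(s)=\langle R_u+\alpha P_uf_{u+1}-f_u\rangle^{\pi,P}_{t,s}.\tag{3}$$

We consider tables computed from $W_T=V_T$ by

$$W_t(s)=\max_x\,[R_t(s,x)+\alpha N_t(s,x)],\tag{4}$$

using one of two rules.

- The *discounted rule* has $N_t=(1-\kappa)\hat P_tW_{t+1}$. This is ordinary dynamic programming with discount factor $\beta=\alpha(1-\kappa)$. The policy of [1] has $\kappa=0$.
- The *max-min rule* has $N_t=\min P_tW_{t+1}$, where the minimum is over admissible rows.

Let $\tilde\pi$ select a maximizing action in (4), and let $\sigma_t=\operatorname{sp}W_t$. The slack

$$A_t(s,x)=W_t(s)-R_t(s,x)-\alpha N_t(s,x)\tag{5}$$

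is nonnegative and vanishes on the actions of $\tilde\pi$.

We call the table *regular* if $\sigma_1\ge\sigma_2\ge\cdots$. For a stationary problem $\sigma_t$ is constant, so the table is always regular.

Regularity also holds for a finite horizon problem with rewards and terminal rewards in $[0,\bar R]$ whose estimated model has two absorbing states, paying $\bar R$ and $0$ at every stage. In that case $\sigma_T=\bar R$ and $\sigma_t=\bar R+\alpha(1-\kappa)\sigma_{t+1}$, with $k$ in place of $\kappa$ for the max-min rule. Section IV shows that regularity cannot simply be dropped.

## III. RELATIVE LOSS BOUNDS

Throughout this section the table is regular, and $0<\kappa<2k$ for the discounted rule. Fix an admissible model $P$. We construct an admissible model $M$ in which a competing policy loses a fixed fraction of whatever it gains over $\tilde\pi$ in $P$.

The first step is to see that both rules set aside probability mass $k$ in each row. Put

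$$(\epsilon,\omega)=\begin{cases}(|1-\kappa/k|,\ 2+\kappa/k)&\text{discounted rule,}\\(0,\ 2)&\text{max-min rule.}\end{cases}\tag{6}$$

*Lemma 1:* There are kernels $C_t\le\hat P_t$ of mass $1-k$ such that

$$\operatorname{sp}(C_tW_{t+1}-N_t)\le\epsilon k\sigma_{t+1}.\tag{7}$$

Moreover,

$$\operatorname{sp}(P_tW_{t+1}-N_t)\le\omega k\sigma_{t+1}.\tag{8}$$

*Proof:* For the discounted rule take $C_t=(1-k)\hat P_t$. The two functions are then $(\kappa-k)\hat P_tW_{t+1}$ and $(P_t-\hat P_t)W_{t+1}+\kappa\hat P_tW_{t+1}$. The bounds follow from $|(P_t-\hat P_t)W_{t+1}|\le k\sigma_{t+1}$.

For the max-min rule, form $C_t$ by deleting mass $k$ from each row of $\hat P_t$, starting with the states of largest $W_{t+1}$. Then $N_t=C_tW_{t+1}+k\min W_{t+1}$, which gives (7). Any two admissible rows are within distance $2k$, so $0\le P_tW_{t+1}-N_t\le2k\sigma_{t+1}$. ∎

Since $(C_t-P_t)^+\le(\hat P_t-P_t)^+$, every row of $\min(C_t,P_t)$ has sum at least $1-2k$. Scaling these rows down gives decompositions

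$$P_t=K_t+F_t,\qquad C_t=K_t+G_t,\tag{9}$$

where $K_t$, $F_t$, and $G_t$ are kernels of mass $1-2k$, $2k$, and $k$.

With values taken under $P$, define

$$B_t=V_t^{\tilde\pi}-W_t,\qquad b_t=\alpha(P_tW_{t+1}-N_t)+\alpha F_tB_{t+1}.$$

The advantage of an action over $\tilde\pi$ is $a_t=R_t+\alpha P_tV^{\tilde\pi}_{t+1}-V_t^{\tilde\pi}$. By (5) and (9),

$$a_t=-A_t+b_t+\alpha K_tB_{t+1}-B_t.\tag{10}$$

Thus $P$ acts as a reward perturbation $b_t$ on the common kernel $K_t$. We now reverse this perturbation and shrink it. Fix $0\le\eta<1-\epsilon$ and set

$$\theta=\frac{1-\epsilon-\eta}{\omega(1+4c)}.\tag{11}$$

Starting from $U_T=0$, define

$$U_t(s)=\max_x\,[-A_t-\theta b_t+\alpha K_tU_{t+1}](s,x),\tag{12}$$

$$\Gamma_t=U_t+A_t+\theta b_t-\alpha K_tU_{t+1}.\tag{13}$$

Then $\min_x\Gamma_t(s,x)=0$ in every state.

*Lemma 2:* For $t\ge1$,

$$\operatorname{sp}B_t\le\omega c_t\sigma_t,\qquad \operatorname{sp}U_t\le\theta\omega c_t\sigma_t.\tag{14}$$

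For $0\le t<T$,

$$\operatorname{sp}b_t\le\alpha\omega k(1+2c_{t+1})\sigma_{t+1}.\tag{15}$$

*Proof:* We use backwards induction from $B_T=U_T=0$. Bound (15) follows from (8) and the bound on $B_{t+1}$.

On the actions of $\tilde\pi$ we have $a_t=A_t=0$, so (10) gives $B_t=\alpha(P_tW_{t+1}-N_t)+\alpha P_tB_{t+1}$. Hence

$$\operatorname{sp}B_t\le\alpha\omega(k+c_{t+1})\sigma_{t+1}=\omega c_t\sigma_{t+1}.$$

The slack $A_t$ is nonnegative and has a zero in each state. Therefore $U_t$ lies between the smallest and largest entries of $-\theta b_t+\alpha K_tU_{t+1}$, and

$$\operatorname{sp}U_t\le\theta\omega\alpha\,[k(1+2c_{t+1})+(1-2k)c_{t+1}]\,\sigma_{t+1}=\theta\omega c_t\sigma_{t+1}.$$

Regularity gives $\sigma_{t+1}\le\sigma_t$ and completes the induction. ∎

The next lemma says that a policy can gain over $\tilde\pi$ only by accumulating $\Gamma$.

*Lemma 3:* For every adaptive policy $\pi$ and every $(t,s)$, the values under $P$ satisfy

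$$V_t^\pi(s)-V_t^{\tilde\pi}(s)\le\theta^{-1}\langle\Gamma\rangle_{t,s}^{\pi,P}.\tag{16}$$

*Proof:* Put $Z_t=U_t+\theta B_t$, so $Z_T=0$. From (10) and (13),

$$\Gamma_t-\theta a_t=(1+\theta)A_t+Z_t-\alpha K_tZ_{t+1}.$$

On the actions of $\tilde\pi$ this reads $Z_t=\Gamma_t+\alpha K_tZ_{t+1}$, so $Z_t\ge0$ for all $t$. Since $A_t\ge0$ and $K_t\le P_t$, every action satisfies

$$\Gamma_t-\theta a_t\ge Z_t-\alpha P_tZ_{t+1}.$$

Summing along the trajectory of $\pi$ gives $\langle\Gamma-\theta a\rangle^{\pi,P}_{t,s}\ge Z_t(s)\ge0$. By (3), $\langle a\rangle^{\pi,P}_{t,s}$ is the left side of (16). ∎

We now realize $\Gamma$ as the loss in an admissible model, while keeping mass $\eta k$ free to steer the process.

*Lemma 4:* Let $\rho_{t+1}$ be any distribution on $\mathcal S_{t+1}$, regarded as a kernel with identical rows. There is an admissible model $M$ with $M_t\ge C_t+\eta k\rho_{t+1}$ such that, for every adaptive $\pi$ and every $(t,s)$,

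$$L_t(s;\pi,M)=\langle\Gamma\rangle^{\pi,M}_{t,s}.\tag{17}$$

*Proof:* We take

$$M_t=C_t+\eta k\rho_{t+1}+(1-\eta)kQ_t,$$

where $Q_t$ is a kernel of mass one to be chosen. The model is admissible because $M_t$ and $\hat P_t$ both dominate $C_t$.

Put $Y_t=W_t+U_t$ and

$$h_t=\alpha(C_tW_{t+1}-N_t)+\theta b_t+\alpha G_tU_{t+1}.$$

Substituting (5), (9), and (13) gives

$$R_t+\alpha M_tY_{t+1}-Y_t=-\Gamma_t+h_t+\alpha(1-\eta)kQ_tY_{t+1}+\alpha\eta k\rho_{t+1}Y_{t+1}.\tag{18}$$

The last term does not depend on $(s,x)$. By Lemmas 1 and 2 and the choice of $\theta$,

$$\begin{aligned}\operatorname{sp}h_t&\le\alpha k\sigma_{t+1}[\epsilon+\theta\omega(1+3c)]\\&=\alpha k\sigma_{t+1}[1-\eta-\theta\omega c]\\&\le\alpha(1-\eta)k\operatorname{sp}Y_{t+1},\end{aligned}$$

where the last step uses $\operatorname{sp}Y_{t+1}\ge(1-\theta\omega c)\sigma_{t+1}$.

Each entry of $Q_tY_{t+1}$ can be set independently to any value between $\min Y_{t+1}$ and $\max Y_{t+1}$. We can therefore choose $Q_t$ so that $h_t+\alpha(1-\eta)kQ_tY_{t+1}$ is constant. The right side of (18) is then $-\Gamma_t$ plus a constant depending only on $t$.

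By (3), the value of $\pi$ under $M$ equals $-\langle\Gamma\rangle^{\pi,M}_{t,s}$ plus a term independent of $\pi$. A policy choosing zeros of $\Gamma$ is optimal, and (17) follows. ∎

We can now prove the main bounds.

*Theorem 1:* For a regular table and every Markov policy $\pi$,

$$\mathcal L(\tilde\pi)\le\left[1+\frac{8\omega(1+4c)}{(1-\epsilon)^2}\right]\mathcal L(\pi).\tag{19}$$

The factor is $25+96c$ for the discount factor $\alpha(1-k)$, and $17+64c$ for the max-min rule.

*Proof:* Take $\eta=(1-\epsilon)/2$. Let $m_t$ be the distribution of $(S_t,x_t)$ under $\pi$ and $P$. Apply Lemma 4 with $\rho_{t+1}=m_tF_t/(2k)$, and let $m_t'$ be the corresponding distribution under $\pi$ and $M$.

We claim that $m_t'\ge(\eta/2)m_t$. At $t=0$ the two distributions coincide. If the claim holds at $t$, then

$$m_t'M_t\ge m_t'K_t+\eta k\rho_{t+1}\ge\frac\eta2\,m_t(K_t+F_t)=\frac\eta2\,m_tP_t.$$

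Because $\pi$ is Markov, this inequality between state distributions gives the claim at $t+1$.

Since $\Gamma\ge0$, Lemmas 3 and 4 now yield

$$L_0(S_0;\tilde\pi,P)\le L_0(S_0;\pi,P)+\frac{2}{\eta\theta}L_0(S_0;\pi,M).$$

Both losses on the right are at most $\mathcal L(\pi)$. Substitute (11) and take the supremum over $P$. ∎

When the loss is measured from the worst starting point, the competitor may also learn from its observations.

*Theorem 2:* For a regular table and every adaptive policy $\pi$,

$$\bar{\mathcal L}(\tilde\pi)\le(1+2c)\left[1+\frac{\omega(1+4c)}{1-\epsilon}\right]\bar{\mathcal L}(\pi).\tag{20}$$

The factor is $4(1+2c)(1+3c)$ for the discount factor $\alpha(1-k)$, and $(1+2c)(3+8c)$ for the max-min rule.

*Proof:* Take $\eta=0$ and let $M$ be given by Lemma 4. In model $P$, mark a transition from $(s,x)$ to $s'$ at stage $u$ with probability $F_u(s'|s,x)/P_u(s'|s,x)$. Given the past, the next transition is marked with probability $2k$. Let $\pi'$ follow $\pi$ and restart it after each marked transition. This is an adaptive policy.

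Let $\Delta_u=V_u^*-R_u-\alpha P_uV^*_{u+1}\ge0$. By (3) and Lemma 3,

$$L_t(s;\tilde\pi,P)\le\langle\Delta+\theta^{-1}\Gamma\rangle^{\pi',P}_{t,s}.$$

Split the trajectory into segments at the marked transitions. A segment starting at $(u,s')$ contains a given history with the probability determined by $\pi$ and the kernels $K$. These kernels are dominated by both $P$ and $M$. The expected contribution of the segment, discounted to stage $u$, is thus at most

$$\langle\Delta\rangle^{\pi,P}_{u,s'}+\theta^{-1}\langle\Gamma\rangle^{\pi,M}_{u,s'}\le(1+\theta^{-1})\bar{\mathcal L}(\pi).$$

The expected discounted number of segments is at most $1+2c$, which proves (20). ∎

*Corollary 1:* Suppose that the problem and $\tilde\pi$ are stationary and that only time-invariant models are admissible. Then (20) holds for all adaptive $\pi$, and (19) holds for all stationary Markov $\pi$.

*Proof:* For time-invariant $P$, the objects $C,K,B,b,U,Q$ can all be chosen independent of $t$. So can $M$ when $\eta=0$, which gives (20).

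For (19), put $m=(1-\alpha)\sum_t\alpha^tm_t$ and use the single distribution $\rho=mF/(2k)$. Let $d,d'$ be the normalized discounted state distributions of $\pi$ under $P,M$. Let $K^\pi$ be $K$ averaged over the actions of $\pi$, and let $e$ be the point mass at $S_0$. Then

$$d=(1-\alpha)e+\alpha dK^\pi+2\alpha k\rho,\qquad d'\ge(1-\alpha)e+\alpha d'K^\pi+\alpha\eta k\rho.$$

Since $(I-\alpha K^\pi)^{-1}\ge0$, we have $d'\ge(\eta/2)d$. The rest of the proof of Theorem 1 is unchanged. ∎

The error bounds of different rows need only be comparable.

*Corollary 2:* Suppose that the admissible set contains all models with errors at most $k$, and only models with errors at most $\lambda k$, where $\lambda\ge1$ and $(1+\lambda)k\le1$. A regular table with discount factor $\alpha(1-k)$ satisfies, for every Markov $\pi$,

$$\mathcal L(\tilde\pi)\le\big[1+4(1+\lambda)(1+2\lambda)(1+2(1+\lambda)c)\big]\mathcal L(\pi).$$

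*Proof:* Lemma 1 holds with $\epsilon=0$ and $\omega=1+2\lambda$. The masses in (9) become $1-(1+\lambda)k$, $(1+\lambda)k$, and $\lambda k$. The proof of Lemma 2 gives (14) unchanged, and (15) with $(1+\lambda)c_{t+1}$ in place of $2c_{t+1}$. Lemma 4 then holds with $1+2(1+\lambda)c$ in place of $1+4c$ in (11), and $M$ still has errors at most $k$. In Theorem 1, the factor $\eta/2$ becomes $\eta/(1+\lambda)$. Take $\eta=1/2$. ∎

Some constant factor is unavoidable for efficient methods, even for small errors.

*Theorem 3:* Fix rational $\alpha\in(0,1)$ and $k>0$ with $c\le\delta:=\alpha^2/25000$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds, for every stationary problem, a Markov policy whose loss $\mathcal L$ is within a factor $1+\delta$ of the infimum over Markov policies.

The reduction appears in the Appendix.

## IV. TIGHT EXAMPLES

We first determine which planning discount factors have a bounded ratio.

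*Theorem 4:* Fix $\alpha\in(0,1)$, $k\in(0,1/2]$, and $\beta\in[0,1)$. Dynamic programming with $\hat P$ and $\beta$ is within a bounded factor of the best Markov policy on all stationary problems if and only if

$$\alpha(1-2k)<\beta<\alpha.\tag{21}$$

*Proof:* Sufficiency is Theorem 1. For necessity we use two states, $S_0$ and an absorbing state $Y$, and a small $\delta>0$.

*Case 1: $\beta\ge\alpha$.* State $Y$ pays 1. In $S_0$, waiting pays 0 and stays, while buying pays $-\alpha H+\delta$ and moves to $Y$. The table buys.

The values of always waiting lie in $[0,H]$ in every model. Buying therefore has advantage at most $\delta$ over this policy, which by (3) loses at most $\delta H$. If the only error is that buying stays in $S_0$ with probability $k$, the table has value $(\delta-c)/(1-\alpha k)$ and waiting has value 0. The table loses at least $c-\delta$.

*Case 2: $\beta\le\alpha(1-2k)$.* Put $d=1/(1-\alpha(1-2k))<H$. State $Y$ pays 0. In $S_0$, waiting pays 1 and stays, while selling pays $d+\delta$ and moves to $Y$. The table sells, and loses $H-d-\delta$ under $\hat P$.

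When the policy always waits, the value difference between $S_0$ and $Y$ satisfies $D_t=1+\alpha\ell_tD_{t+1}$ with $\ell_t\in[1-2k,1]$, so $D_t\ge d$. Selling has advantage at most $d+\delta-1-\alpha(1-2k)d=\delta$. Waiting again loses at most $\delta H$.

In both cases the ratio diverges as $\delta\to0$. ∎

In the remaining examples $k\le1/4$.

*Example 1 (the constants):* Let $T=\infty$. Stage 0 contains only $S_0$. Every later stage contains $Y^+$, paying 1, and $Y^-$, paying 0. The estimated probability of moving from $Y^+$ to $Y^-$ is $k$. The reverse probability is $k$ when we test the discounted rule, and 0 when we test the max-min rule.

The only decision is at $S_0$. Action $+$ pays 0 and has the estimated row of $Y^+$. Action $-$ pays $\tau$ and has the estimated row of $Y^-$. The table is regular, and $\mathcal L=\bar{\mathcal L}$.

Let $\ell_t$ be the difference between the true probabilities with which the two rows at stage $t$ enter $Y^+$. It ranges over $[1-Jk,1]$, where $J=4$ and $J=3$ in the two versions. Action $+$ is better by $D-\tau$, where

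$$D=\sum_{t\ge1}\alpha^t\ell_0\cdots\ell_{t-1}\in[D_J,D_0],\qquad D_j=\frac{H}{1+jc}-1.$$

The table compares $\tau$ with $D_j$, where $j=3-2k$ for discount factor $\alpha(1-k)$, and $j=2$ for the max-min rule. For $\tau$ slightly above $D_j$, it chooses $-$ and has worst-case loss $D_0-\tau$.

Choosing $+$ with probability $(D_0-\tau)/(D_0-D_J)$ gives worst-case loss $(D_0-\tau)(\tau-D_J)/(D_0-D_J)$. As $\tau\downarrow D_j$, the ratio tends to

$$\frac{D_0-D_J}{D_j-D_J}=\frac{J(1+jc)}{J-j}.\tag{22}$$

This equals $3(1+2c)$ for the max-min rule. For the discounted rule it tends to $4(1+3c)$ as $k\to0$ with $c$ fixed. Thus the limits 3 and 4 of Theorem 2 as $c\to0$ are exact for regular tables. The factor $25+96c$ in Theorem 1 is tight within a factor of 8 for every $c$.

*Example 2 (linear growth in a stationary problem):* There are states $S_0$, $Y^+$, and $Y^-$. The last two are absorbing in the estimated model and pay 1 and 0. In $S_0$, passing pays 0 and moves to $Y^-$. Buying pays $-2$ and moves to $Y^+$ with probability $2k$, and to $Y^-$ otherwise. With $\beta=\alpha(1-k)$ the table passes, since $1-\beta\ge k$.

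We claim that in every admissible model, the values of always buying are largest at $Y^+$ and satisfy $V_t(Y^-)-V_t(S_0)\le3$. Assume this at stage $t+1$, and put $u=V_{t+1}(Y^+)-V_{t+1}(Y^-)$. The expected next value, less $V_{t+1}(Y^-)$, is

- at most $ku$ for passing and for $Y^-$,
- between $ku-3k$ and $3ku$ for buying,
- at least $(1-k)u-3k$ for $Y^+$.

These bounds give the claim at stage $t$, so it follows by value iteration from zero. They also show that passing has advantage at most 3. Every transition enters $S_0$ with probability at most $k$, so (3) shows that buying loses at most $3(1+c)$.

Now let the only error be that $Y^-$ moves to $S_0$ with probability $k$. Passing has value 0. The value $v$ of buying solves $v=2c-2+\alpha(1-2k)\frac{c}{1+c}v$, so

$$v=\frac{2(c-1)(1+c)}{1+\alpha k+2\alpha kc}.$$

For $1\le c\le1/k$, the ratio of worst-case losses is at least $(c-1)/5$.

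*Example 3 (regularity):* Use the states and decision of Example 1 with $\alpha=1$ and finite $T$. Remove all rewards except $\tau$ and a terminal reward of 1 at $Y^+$. Let the two estimated rows enter $Y^+$ with probabilities $1/2+k$ and $1/2-k$.

Then $\ell_t\in[0,4k]$, and $D=\ell_0\cdots\ell_{T-1}$ ranges over $[0,(4k)^T]$. Both rules estimate $D$ as at most $(2k)^T$. Letting $\tau\downarrow(2k)^T$ in the calculation of Example 1 gives the ratio $2^T$, however small $c$ is.

## V. CONCLUSIONS

Under a uniform total variation bound, one ordinary dynamic program with discount factor $\alpha(1-k)$ approximates the minimax loss of every stationary problem within $O(1+c)$. The max-min policy does so as well, while the true discount factor gives no such guarantee.

Two questions remain. With a fixed starting state, our bound compares only with Markov policies, and we do not know whether it extends to adaptive ones. We also do not know whether a different efficient method can remove the dependence on $c$ when $c$ is large.

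## APPENDIX

*Proof of Theorem 3:* Håstad [17] shows that it is NP-hard to approximate the maximum weight of a cut within any factor smaller than $17/16$. Normalize the edge weights $w_e$ to sum to one. The maximum cut weight $f$ lies in $[1/2,1]$, so estimating it within $1/100$ is NP-hard.

Orient the edges arbitrarily and discard isolated vertices. The states are $S_0$, the vertices, and absorbing states $O$, $Y^+$, $Y^-$, and $(e,\pm1)$ for each edge $e$. States $Y^\pm$ pay $\pm1$, and all other rewards are zero.

In $S_0$, one action moves to $O$. The other enters the graph at a uniformly chosen endpoint of an edge drawn according to $w$. At a vertex $v$, the action is a sign $z_v$. An incident edge $e$ is drawn in proportion to its weight, and the next state is $(e,z_v)$ if $v$ is its tail and $(e,-z_v)$ otherwise.

We first express the loss through the estimated model. Under $\hat P$, every policy has the same value function $\hat V$, equal to $\pm H$ at $Y^\pm$ and zero elsewhere. For Markov $\pi$ and admissible $P$, identity (3) gives

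$$V_t^\pi(s)-\hat V(s)=\langle\alpha(P_u-\hat P)V^\pi_{u+1}\rangle^{\pi,\hat P}_{t,s}.$$

Hence $|V^\pi_t-\hat V|\le2cH$, and replacing $V^\pi_{u+1}$ by $\hat V$ on the right introduces an error of at most $4c^2H$. Outside $Y^\pm$, the entries of $\alpha(P_u-\hat P)\hat V$ range independently over $[-c,c]$.

Let $m_t^\pi$ be the state-action distribution under $\hat P$. Maximizing over $P$ and over deterministic Markov policies $\pi'$ gives

$$\left|\frac{\mathcal L(\pi)}{2cH}-\Phi(\pi)\right|\le4c,\qquad \Phi(\pi)=\max_{\pi'}\,(1-\alpha)\sum_{t\ge0}\alpha^t\,\mathrm{TV}(m_t^{\pi'},m_t^\pi).\tag{23}$$

Let $p$ be the probability that $\pi$ enters the graph. If $\pi'$ moves to $O$, every distance in (23) equals $p$. Otherwise $\pi'$ uses a sign vector $z$, whose cut has weight $f_z$. From stage 2 onward, it places mass $w_e$ on one state of each cut edge and mass $w_e/2$ on both states of each uncut edge.

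Average the overlap $1-\mathrm{TV}$ over $z$ and $-z$. The average is $p$ at stage 0 and $p/2$ at stage 1. At later stages, a cut edge contributes $pw_e/2$ and an uncut edge contributes at most $pw_e$, for a total of at most $p(1-f_z/2)$. If $\pi$ chooses signs uniformly, these values are attained for every $z$. Consequently

$$\Phi(\pi)\ge\max\{p,\,1-pg\},\qquad g=(1-\alpha)(1+\alpha/2)+\alpha^2(1-f/2),$$

with equality for uniform signs. Here $1/2\le g\le1$, and the minimum of $\Phi$ is $p^*=1/(1+g)$.

If $\pi$ is within a factor $1+\delta$ of optimal, (23) gives $\Phi(\pi)\le p^*+\delta+12c$. It follows that $|p-p^*|\le2(\delta+12c)$. Since $dp^*/df\ge\alpha^2/8$, the probability $p$ determines $f$ within $16(\delta+12c)/\alpha^2<1/100$. ∎
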